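# The Anytime Cost of the Coverage Set Algorithm: Polynomial with Two Joint Rewards, Exponential with Three

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The coverage set algorithm of Becker, Zilberstein, Lesser and Goldman solves two-agent transition-independent decentralized MDPs. Each iteration solves an MDP at every corner of the upper envelope of the policies found so far, and keeps the results. We determine its worst-case cost for reaching additive error $\varepsilon$ with $k$ joint rewards of total magnitude 1, when $\varepsilon$ is below a fixed inverse polynomial in $k$. The number of iterations is $\Theta(k\log(1/\varepsilon))$. The number of MDP solves is polynomial in $1/\varepsilon$ for $k\le2$, but is $\exp((1/\varepsilon)^{\Theta(k\log k)})$ for $k\ge3$. The lower bounds hold however ties are broken, for two identical acyclic MDPs whose size is polynomial in $1/\varepsilon$ when $k$ is fixed. They concern this algorithm and not the planning problem: discarding small improvements preserves the iteration bound and makes the number of solves polynomial for every fixed $k$.

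## 1. INTRODUCTION

In a transition-independent decentralized MDP, each agent controls its own process, and the agents interact only through joint rewards. Becker, Zilberstein, Lesser and Goldman [1] introduced this model and solved it with the coverage set algorithm. With $k$ joint rewards, each policy of one agent is a plane over a $k$-dimensional parameter space. The algorithm computes the upper envelope of the known planes, solves an MDP at each of its corners, and repeats.

That paper implemented the case $k=2$ and named two questions for future work: the running time of the algorithm, and its behavior when it is stopped early. The second question matters because exact solution is NP-hard [2]. Petrik and Zilberstein [11] noted that the algorithm behaves well when stopped early, but that the quality of its answer is known only in hindsight. They obtained error bounds by designing a different algorithm.

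We analyze the original algorithm and find that its iterations are few. The error halves every $O(k)$ iterations, whatever the size of the MDPs, and this rate is optimal up to the constant. The work inside an iteration depends sharply on $k$. With two joint rewards, the total number of MDP solves is polynomial in $1/\varepsilon$. With three, it can be exponential in a power of $1/\varepsilon$, even on MDPs of size polynomial in $1/\varepsilon$. The case implemented in [1] is therefore the last one with a polynomial guarantee. For small $\varepsilon$, our upper and lower bounds also agree in their dependence on $k$, up to constants in the top exponent.

Querying the corners of an envelope also underlies linear support methods [4, 12] and the dual form of Benson's algorithm [6]. Existing analyses bound the cost of exact solution in terms of the output size [3, 10], or obtain approximation guarantees by selecting or rounding the query points [7, 11, 12]. The closest work concerns one parameter, where the method becomes the sandwich or chord algorithm. Rote [13] determined its worst-case number of queries, and Daskalakis, Diakonikolas and Yannakakis [5] determined its competitive ratio. In that setting a classical argument about shrinking triangles gives logarithmic depth. Our potential function plays the role of the triangle's area in every dimension. We know of no earlier logarithmic iteration bound for $k\ge2$, and no earlier superpolynomial lower bound on the anytime cost for fixed $k$.

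Section 2 defines the algorithm and its costs. Section 3 proves the upper bounds. Section 4 constructs the hard instances and states the combined result. Section 5 lists what remains open.

## 2. FORMAL PROBLEM DESCRIPTION

We use the model of [1], with rewards scaled so that additive errors are meaningful.

**DEFINITION 1.** An *instance* consists of two finite local MDPs and $k$ joint rewards $(E^1_j,E^2_j,c_j)$, with $c_j\ne0$ and $\sum_j|c_j|=1$. Each $E^i_j$ is a *proper event* of agent $i$: a set of transitions that any history uses at most once in total. A policy $\pi$ maps local states to actions. It has an expected local reward $V(\pi)$, assumed finite, and event probabilities $P_j(\pi)$. The objective is to maximize
$$GV(\pi_1,\pi_2)=V(\pi_1)+V(\pi_2)+\sum_jc_jP_j(\pi_1)P_j(\pi_2).$$

**DEFINITION 2.** The *parameter space* is $X=[0,1]^k$. The *plane* of a policy $\pi$ of agent 1 is
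$$\ell_\pi(x)=V(\pi)+\sum_jc_jP_j(\pi)x_j .$$
Let $f=\max_\pi\ell_\pi$. A *solve* at $x$ returns a policy with $\ell_\pi(x)=f(x)$.

A solve is the solution of one augmented MDP in the sense of [1]. The slopes of all planes lie in the box $G$ whose $j$th side runs from $0$ to $c_j$. Hence any two planes satisfy
$$(\ell-\ell')(x)-(\ell-\ell')(x')\le\sum_j|c_j|\,|x_j-x'_j|\le\|x-x'\|_\infty. \tag{1}$$

**DEFINITION 3.** The *envelope* of a finite set of affine functions is their maximum $L$. Within a given box, the *cell* of one of the functions is the set where it equals $L$. A *corner* of $L$ is a vertex of a cell.

Equivalently, a corner is a point that is not the midpoint of any nontrivial segment in the box on which $L$ is affine. We use two elementary facts with this description. A sum of convex functions is affine on a segment only if every summand is. A convex function that lies below an affine function on a segment, and meets it at the midpoint, equals it on the whole segment.

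**DEFINITION 4.** The *coverage set algorithm* solves at every vertex of $X$ in iteration 1. Let $L_t$ be the envelope of the planes returned in the first $t$ iterations. Iteration $t+1$ solves at every corner of $L_t$. If interrupted, the algorithm pairs each policy found with a best response of agent 2 and returns the best pair. Its *loss* is the optimal global value minus the value of that pair.

The loss after iteration $t$ is at most
$$e_t=\max_X(f-L_t).$$
To see this, take an optimal pair $(\pi_1,\pi_2)$ and replace $\pi_1$ by the best known policy at the point $x=P(\pi_2)$.

**DEFINITION 5.** $T_k(\varepsilon)$ and $W_k(\varepsilon)$ are the numbers of iterations and of solves needed to bring the loss down to $\varepsilon$, in the worst case over instances with $k$ joint rewards and over the breaking of ties.

The final best responses at most double the number of solves, so we do not count them.

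Corners are called *interesting points* in [1], and Definition 4 is the algorithm as designed there. The experimental code of [1] also solved at intersections lying below the envelope. Theorem 1 covers that variant too, but our lower bounds and our polynomial count for $k\le2$ are claimed only for Definition 4.

## 3. CONVERGENCE OF THE ALGORITHM

We measure progress at a point by a weighted volume of the affine functions that would still improve the envelope there. The largest of these volumes halves in every iteration. We write $a_+=\max(a,0)$.

### 3.1 Sharpening Hölder's Inequality

**PROPOSITION 1.** *Let $d\ge2$ and $p=4d$. Let $K\subseteq\mathbb R^d$ be closed and convex, with $o\in K$. Let $a$ be affine with $a(o)\le0$. Let $b$ be continuous and concave, with its maximum over $K$ at $o$. If $a_+$ and $b_+$ have bounded support in $K$, then, with norms in $L^p(K)$,*
$$\int_Ka_+^{p-1}b_+\le2^{-1/p}\,\|a_+\|^{p-1}\,\|b_+\|.$$

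**PROOF.** Use polar coordinates around $o$. It suffices to prove the inequality on each ray, with measure $r^{d-1}dr$, and then apply Hölder's inequality to the integral over directions.

Consider a ray on which $a$ is positive somewhere in $K$. Then $a$ increases along the ray, so the ray meets $K$ in a bounded segment. By homogeneity we may take this segment to be $[0,1]$, with probability density $d\,r^{d-1}$.

The function $a_+$ is nondecreasing and $b_+$ is nonincreasing. Chebyshev's association inequality gives
$$\mathbb E[a_+^{p-1}b_+]\le\mathbb E[a_+^{p-1}]\,\mathbb E[b_+]\le\mathbb E[a_+^{p-1}]\,(\mathbb E\,b_+^p)^{1/p}. \tag{2}$$

Scale $a$ so that $\mathbb E\,a_+^{p-1}=\mathbb E\,r^{p-1}$. Since $a(0)\le0$, the ratio $a_+(r)/r$ is nondecreasing. Thus, for some $r_0$, we have $a_+\le r$ below $r_0$ and $a_+\ge r$ above it. By convexity of $u^{p/(p-1)}$,
$$a_+^p-r^p\ge\tfrac p{p-1}\,r\,(a_+^{p-1}-r^{p-1})\ge\tfrac p{p-1}\,r_0\,(a_+^{p-1}-r^{p-1}).$$
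The right side has mean zero, so $\mathbb E\,a_+^p\ge\mathbb E\,r^p$. Therefore
$$\frac{(\mathbb E\,a_+^{p-1})^p}{(\mathbb E\,a_+^p)^{p-1}}\le\frac{(\mathbb E\,r^{p-1})^p}{(\mathbb E\,r^p)^{p-1}}=\frac15\Big(1+\frac1{5d-1}\Big)^{4d}\le\frac{e^{8/9}}5<\frac12 .$$
Together with (2), this is the inequality on the ray. □

### 3.2 Bounding the Error

The next theorem allows a tolerance $\eta$, so it also covers approximate solvers. Definition 4 is the case $\eta=0$.

**THEOREM 1.** *Let $\eta\ge0$, and let $L_1\le L_2\le\cdots$ be envelopes of sets of planes. Suppose that $L_1\ge f-\eta$ at the vertices of $X$, and that each $L_{t+1}\ge f-\eta$ at the corners of $L_t$. Then*
$$\max_X(f-L_t)\le t\eta+2\cdot2^{-(t-1)/(5k+5)}.$$

**PROOF.** Put $d=k+1$ and $p=4d$. Let $K$ consist of all affine functions with slope in $G$ that lie below $f$ on $X$. In the coordinates of slope and intercept, $K$ is a closed convex subset of $\mathbb R^d$ that contains every plane. For $x\in X$ define an affine function on $K$ and a potential by
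$$a_{t,x}(\ell)=\ell(x)-L_t(x)-t\eta,\qquad\Phi_t(x)=\frac{p+1}{\operatorname{vol}G}\,\|(a_{t,x})_+\|^p .$$
The positive part of $a_{t,x}$ has bounded support in $K$.

*The potential measures the error.* Let $F=f(x)-L_t(x)-t\eta$. Applying (1) at $x$ and a vertex of $X$ gives $f-L_1\le1+\eta$, so $F\le1$. For $g\in G$, write the value at $x$ of the highest member of $K$ with slope $g$ as $f(x)-\Delta(g)$. Then $\Delta\ge0$, and integration over the intercept gives
$$\Phi_t(x)=\mathbb E_g\,(F-\Delta(g))_+^{p+1}\le1,$$
where $g$ is uniform in $G$.

Let $\ell^*$ be an optimal plane at $x$, with slope $g^*$. The function
$$y\mapsto\ell^*(y)+(g-g^*)\cdot(y-x)-\|g-g^*\|_1$$
belongs to $K$, so $\Delta(g)\le\|g-g^*\|_1$. If $F>0$, it follows that $\Delta\le F/2$ on the subset $g^*+(F/2)(G-g^*)$ of $G$. This subset has relative volume $(F/2)^k$. Hence
$$\Phi_t(x)\ge(F_+/2)^{p+1+k}=(F_+/2)^{5d}. \tag{3}$$

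*The potential halves.* Write $x=\sum_i\lambda_ix_i$ as a convex combination of the corners of a cell of $L_t$. Then $L_t(x)=\sum_i\lambda_iL_t(x_i)$. Choose a plane $\ell_i$ of $L_{t+1}$ with $\ell_i(x_i)\ge f(x_i)-\eta$, and put
$$a=a_{t+1,x},\qquad b_i=\min\{a_{t,x_i},\,a_{t,x_i}(\ell_i)\}.$$
Each $b_i$ is concave with its maximum at $\ell_i$, and $a(\ell_i)\le0$. Also $b_i\ge a_{t,x_i}-\eta$ on $K$, so $a\le\sum_i\lambda_ib_i$. Proposition 1, applied with $o=\ell_i$, gives
$$\|a_+\|^p\le\sum_i\lambda_i\int_Ka_+^{p-1}(b_i)_+\le2^{-1/p}\,\|a_+\|^{p-1}\max_i\|(a_{t,x_i})_+\|.$$
Thus $\Phi_{t+1}(x)\le\frac12\max_i\Phi_t(x_i)$. By induction $\Phi_t\le2^{-(t-1)}$ on $X$, and (3) completes the proof. □

The proof works unchanged when $X$ is any polytope in the unit cube, such as the weight simplex of multi-objective optimization.

There is also a slower rate that does not involve $k$. It shows that a lower bound growing with $k$ must assume that $\varepsilon$ is small.

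**PROPOSITION 2.** *The coverage set algorithm has $e_t\le3/\sqrt t$.*

**PROOF.** Put $D_t=f-L_t$ and $Q(x)=\sum_j|c_j|(x_j-\frac12)^2\le\frac14$. Write $x=\sum_i\lambda_ix_i$ as above. Convexity gives $D_{t+1}(x)\le\sum_i\lambda_iD_t(x_i)$. Comparing an optimal plane at $x$ with the one returned at each $x_i$, using (1) and Cauchy–Schwarz, gives
$$D_{t+1}(x)^2\le\sum_i\lambda_iQ(x_i)-Q(x).$$

Fix $0<\mu\le1$ and let $u_t=\max_X(D_t+\mu Q)-\mu/4$, which lies in $[0,1]$. At a point attaining $u_{t+1}$ we have $D_{t+1}\ge u_{t+1}$, so the two inequalities yield $u_{t+1}+\mu u_{t+1}^2\le u_t$. While these numbers are positive, $1/u_{t+1}\ge1/u_t+\mu/2$. Therefore $e_t\le u_t+\mu/4\le2/(\mu t)+\mu/4$. Take $\mu=1/\sqrt t$. □

### 3.3 Counting the Work

**PROPOSITION 3.** *The first $t$ iterations use at most $2^{(k+1)^t}$ solves. If $k\le2$, they use at most $5\cdot3^{t-1}$.*

**PROOF.** A corner and its height are determined by $k+1$ equations, chosen from the planes and the $2k$ faces of $X$. So $N$ planes have at most $\binom{N+2k}{k+1}$ corners. Let $U_t$ be the number of solves so far plus $2k$. Then $U_1\le2^{k+1}$ and $U_{t+1}\le U_t+U_t^{k+1}/2\le U_t^{k+1}$.

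For $k=2$, the region above the envelope and below a high horizontal lid is a 3-polytope with at most $N+5$ facets. It has at most $2N+6$ vertices, four of them on the lid. So there are at most $2N+2$ corners, a bound that also holds for $k=1$. The total number of solves starts at no more than 4, and each iteration takes it from $N$ to at most $3N+2$. □

Theorem 1 also bounds the length of a complete run.

**PROPOSITION 4.** *Suppose every plane is an integer affine function divided by a positive integer, with all these integers at most $2^B$ in absolute value and $B\ge1$. Then $L_t=f$ on $X$ after $O(k^2(B+\log k))$ iterations. For acyclic MDPs with rational data, this number is polynomial in the input length.*

**PROOF.** The error is attained at a corner, since $f-L_t$ is convex on each cell. By Cramer's rule, a corner and its height have a common denominator of at most $(k+1)!\,2^{B(k+1)}$. A positive error is therefore at least $1/((k+1)!\,2^{B(k+2)})$, and Theorem 1 applies. In the acyclic case, the product of all denominators in the input is a common denominator for the planes. □

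A small change controls the number of solves for every fixed $k$. In the *pruned algorithm*, the corners in an iteration are processed one at a time. The very first plane is kept. A later plane is kept only if, at its query point, it exceeds all planes kept so far by more than $\eta$.

**PROPOSITION 5.** *Let $\varepsilon\le1/2$, $T=1+\lceil(5k+5)\log_2(4/\varepsilon)\rceil$ and $\eta=\varepsilon/(2T)$. The pruned algorithm reaches loss at most $\varepsilon$ within $T$ iterations and $(k/\varepsilon)^{O(k^2)}$ solves.*

**PROOF.** Theorem 1 bounds the loss. If $\ell$ is kept at $x$ and $\ell'$ is later kept at $x'$, then $(\ell'-\ell)(x')>\eta$ and $(\ell'-\ell)(x)\le0$. By (1), $\|x-x'\|_\infty>\eta$. So at most $N=\lceil1/\eta\rceil^k$ planes are kept, and each iteration uses at most $\binom{N+2k}{k+1}$ solves. □

## 4. HARD INSTANCES

The construction has three parts.

1. Build a *clock*: a sequence of planes that the algorithm must discover one per iteration, while its error falls slowly.
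2. Attach to each clock plane a convex function of the remaining parameters. The corners created by two consecutive functions force the algorithm to list every piece of the next one.
3. Realize the resulting envelope with a small MDP.

### 4.1 Building a Clock

Fix $r\ge1$, put $n=r+1$, and fix $m>n$. Define
$$\alpha=\frac n{n+6},\qquad\delta=\frac{\alpha^m}{10n},\qquad Z=[-3r,3r^2]^r.$$
Then $e^{-6}\le\alpha^n\le1/16$, $\alpha^r\le1/4$ and $1-\alpha\ge3/(2n)$.

Let $u_1,\dots,u_r$ be the unit vectors of $\mathbb R^r$, let $u_n=-(u_1+\dots+u_r)$, and extend the sequence with period $n$. The clock planes are
$$C_s(z)=2^{-\lfloor(s-1)/n\rfloor}\,u_s\cdot z-\alpha^s\qquad(s\ge1).$$
With $\theta_s=(1-2\alpha^n)\alpha^s$, we have
$$C_{s+n}=\tfrac12(C_s+\theta_s), \tag{4}$$
$$\theta_s-\theta_{s+1}\ge\tfrac78\cdot\tfrac3{2n}\cdot16\alpha^m\ge20\delta\qquad(0\le s\le m-n). \tag{5}$$

The following properties allow the planes to be shifted slightly, which leaves room for the attached functions.

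**PROPOSITION 6.** *Let $n\le j<m$ and $L=\max_{s\le j}(C_s+\eta_s)$, where $|\eta_s|\le\delta$.*

*(a) The $n$ functions $C_s+\eta_s$ with $j-r\le s\le j$ agree at a unique point $z^*$. It lies in the interior of $Z$, and they attain $L$ there. Moreover, $C_{j+1}(z^*)>C_s(z^*)+2\delta$ for all $s\ne j+1$.*

*(b) At every corner $z\ne z^*$ of $L$ in $Z$, we have $C_s(z)+\delta<L(z)$ for all $s>j$.*

*(c) For each $i\le n$, there is a vertex of $Z$ at which $C_i>C_s+2\delta$ for all $s\ne i$.*

**PROOF.** The numbers $u_1\cdot z,\dots,u_n\cdot z$ sum to zero. If $z$ is outside the interior of $Z$, one of them is therefore at least 3, and $L(z)\ge1$.

(a) The slopes of the $n$ functions are positive multiples of $u_1,\dots,u_n$, so they are affinely independent. This gives a unique $z^*\in\mathbb R^r$. Let $w$ be the common value there, and put $\omega=\alpha^{j-r}\ge16\alpha^m\ge320\delta$. The identity
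$$\sum_{s=j-r}^j2^{\lfloor(s-1)/n\rfloor}(C_s+\alpha^s)=0$$
shows that $w$ is a weighted average of the numbers $\eta_s-\alpha^s$. The weights are nondecreasing in $s$, while $\alpha^s$ is decreasing and convex. The weighted average of $\alpha^s$ is thus at most its plain average, which is at most $\omega(1+\alpha^r)/2$. Hence
$$-\tfrac58\omega-\delta\le w\le\delta.$$

In the rest of (a), all planes are evaluated at $z^*$. If $s\le j-n$ and $C_{s+n}\le w+\delta$, then (4) and (5) give $C_s\le2w+2\delta-20\delta\le w-17\delta$. Downward induction shows that $L(z^*)=w<1$, so $z^*$ is interior.

By (4),
$$C_{j+1}\ge\tfrac12(w-\delta+\theta_{j-r})\ge\omega/8-\delta.$$
So $C_{j+1}$ exceeds each of the following by at least $6\delta$:

- $C_s$ for $s\le j$, which is at most $2\delta$;
- $C_s$ for $j+2\le s\le j+n$, which is at most $\frac12(w+\delta+\theta_{j-r+1})$, so that (5) applies;
- $\theta_{j+1}$, which is at most $\omega/16$.

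For $s>j+n$, the value $C_s$ is the average of $C_{s-n}$ and $\theta_{s-n}\le\theta_{j+1}$. Induction gives $C_s\le C_{j+1}-3\delta$.

(b) Let $z$ be a corner and $w=L(z)$, so $C_s(z)\le w+\delta$ for $s\le j$. If $w\ge\theta_{j-r}+10\delta$, induction on (4) gives $C_s(z)\le w-4\delta$ for all $s>j$, as required.

Otherwise (5) gives $w<\theta_{j-n}-10\delta<1$, so $z$ is interior. No index $s\le j-n$ attains $L(z)$, because (4) would then give $C_{s+n}(z)>w+4\delta$. At an interior corner at least $r+1$ functions attain the envelope. These must be the last $n$, so $z=z^*$.

(c) There is a vertex with $u_i\cdot z=3r^2$ and $u_s\cdot z=-3r$ for the other $s\le n$. There $C_i\ge3r^2-1$, and every other $C_s$ is at most $3r^2/2$. □

### 4.2 Multiplying the Corners

**DEFINITION 6.** A *circuit* is a list of functions, each of which is a rational affine function, or the sum or maximum of two earlier entries. It computes its last entry.

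**DEFINITION 7.** A *piece* of a convex piecewise affine function $H$ on $\mathbb R^q$ is an affine function that equals $H$ on a nonempty open set. A set of points *exposes* $H$ if each piece equals $H$ on a neighborhood, in $\mathbb R^q$, of one of the points. Functions $H_1,\dots,H_J$ form a *growth sequence* on a box $Y$ if the vertices of $Y$ expose $H_1$ and $H_2$, and the corners of $H_{j-1}+H_j$ in $Y$ expose $H_{j+1}$ for $2\le j<J$.

We need a small circuit with many evenly spaced breakpoints. Exponentially many breakpoints are familiar from parametric linear programming [9]. The construction below is the standard folding map, as used for example in [14], written without subtraction.

**PROPOSITION 7.** *For $N=2^\nu$, a circuit with $O(\nu+1)$ entries computes a convex function $R_N$ on $\mathbb R$ whose breakpoints are exactly $1,\dots,N$.*

**PROOF.** Put $A_0(a)=a$, $B_0=N/2$, and
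$$A_i=2\max(A_{i-1},B_{i-1}),\qquad B_i=A_{i-1}+B_{i-1}+N/2^{i+1}.$$
The difference $D_i=A_i-B_i$ satisfies $D_i=|D_{i-1}|-N/2^{i+1}$. Its zeros are the odd multiples of $N/2^{i+1}$ in $(0,N)$. Both $A_i$ and $B_i$ are locally affine away from the zeros of $D_0,\dots,D_{i-1}$.

We claim that $S_i=A_i+B_i$ has a breakpoint at each of these zeros. The breakpoints of $S_{i-1}$ persist, because $S_i-S_{i-1}$ is $A_i$ plus a constant and so is convex. Each zero of $D_{i-1}$ is a new breakpoint, because $S_i$ is $2S_{i-1}+|D_{i-1}|$ plus a constant. Thus $R_N(a)=S_\nu(a)+\max(a,N)$ has the required breakpoints. □

**PROPOSITION 8.** *Let either $q=b=2$, or $q=2b+1$ with $b\ge2$. For every $J\ge2$ there is a growth sequence $H_1,\dots,H_J$ on a box in $\mathbb R^q$, in which $H_j$ has at least $2^{b^{\lfloor j/2\rfloor-1}}$ pieces for $j\ge2$. The box and circuits for the functions can be written in $b^{O(J)}$ bits.*

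**PROOF.** *Two parameters.* Two families of parallel lines cross in a grid, and the next family separates all the grid points. Put $N_1=N_2=2$ and
$$a_1=\tfrac32+y_1+y_2,\qquad a_2=\tfrac32+y_1-y_2,$$
$$N_{j+1}=N_jN_{j-1},\qquad a_{j+1}=N_{j-1}(a_j-1)+a_{j-1}+\tfrac12,\qquad H_j=R_{N_j}(a_j).$$
The linear parts of consecutive forms $a_j$ are independent, by induction. So there are $N_{j+1}$ grid points with $a_{j-1}\in\{1,\dots,N_{j-1}\}$ and $a_j\in\{1,\dots,N_j\}$. Choose $Y=[-M,M]^2$, with $M\ge1$, to contain all these grids and to have, for each $j$, a vertex with $a_j<1$.

At the vertices of $Y$, each of $a_1$ and $a_2$ takes the values $\frac32$ and $\frac32\pm2M$. This exposes $H_1$ and $H_2$. The grid points are corners of $H_{j-1}+H_j$, and on them $a_{j+1}$ takes all the values $\frac32,\frac52,\dots,N_{j+1}+\frac12$. Together with a vertex where $a_{j+1}<1$, they expose $H_{j+1}$. Finally, $\log_2N_j$ is the $j$th Fibonacci number, which is at least $2^{\lfloor j/2\rfloor-1}$.

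*Many parameters.* Use coordinates $y_0,y_1,\dots,y_b,v_1,\dots,v_b$ on $Y=[0,M]^{2b+1}$. For $i\ge0$ put
$$N_i=2^{b^i},\qquad\sigma_0=-\tfrac12,\qquad\sigma_{i+1}=(1+\sigma_i)\sum_{l=1}^bN_i^{l-1}-2.$$
All $\sigma_i$ are at least $-\frac12$. Define $H_1=0$, $H_2=R_1(y_0)$ and
$$H_{2i+3}=\max_{1\le l\le b}\big[R_{N_i}(y_0+y_l-\sigma_i)+v_l\big],$$
$$H_{2i+4}=R_{N_{i+1}}\Big(y_0+\sum_{l=1}^bN_i^{l-1}y_l-\sigma_{i+1}-\tfrac12\Big).$$
Take $M$ larger than every $N_i+\sigma_i$ in use, and large enough that $Y$ contains the points named below. The vertices of $Y$ expose $H_1$ and $H_2$.

To expose $H_{2i+3}$, fix $l$. Consider the edge of $Y$ on which $y_0$ varies, $v_l=M$, and all other coordinates are zero. On this edge the $l$th term of $H_{2i+3}$ is strictly largest. The corners of $H_{2i+2}$ on the edge include its endpoints and the points with $y_0-\sigma_i=\frac32,\dots,N_i-\frac12$. These expose every piece of the $l$th term.

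To expose $H_{2i+4}$, choose $n_1,\dots,n_b\in\{1,\dots,N_i\}$ and take
$$y_0=0,\qquad y_l=\sigma_i+n_l,\qquad v_l=\max_{l'}R_{N_i}(n_{l'})-R_{N_i}(n_l).$$
All $b$ terms of $H_{2i+3}$ are equal at this point. Suppose it is the midpoint of a segment in $Y$ on which $H_{2i+3}$ is affine. Then all the terms are equal and affine along the segment. The coordinate $y_0$ and one of the $v_l$ are zero at the midpoint, so they are constant. Each $y_l$ is constant because its term has a breakpoint at the midpoint. Equality of the terms then makes every $v_l$ constant. So the point is a corner.

At these corners the argument of $H_{2i+4}$ is $\frac32+\sum_lN_i^{l-1}(n_l-1)$, which takes all the values $\frac32,\dots,N_{i+1}+\frac12$. At the origin it is at most 0. This exposes $H_{2i+4}$.

A corner of $H_j$ is also a corner of $H_{j-1}+H_j$, so we have a growth sequence. Both $H_{2i+2}$ and $H_{2i+3}$ have at least $N_i$ pieces.

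*Size.* In both constructions, the numbers $\log_2N_i$ and the bit lengths of all coefficients are $b^{O(J)}$. By Proposition 7 the same holds for the circuits and the points used, and hence for $M$. □

### 4.3 Creating the MDPs

We now attach a growth sequence to the clock. Where several clock planes meet, the cell structures of their attached functions are overlaid. This is the mechanism known in polytope theory as the Cayley trick [8].

**THEOREM 2.** *For all $k,t\ge1$ there is an instance with two identical acyclic MDPs, $k$ joint rewards equal to $1/k$, and description length $(2k)^{O(t)}$, on which the following hold however ties are broken.*

*(a) Until the end of iteration $t$, the loss exceeds $10^{-9}k^{-8}e^{-24t/k}$.*

*(b) If $k\ge3$, iteration $t$ returns at least $2^{k^{(t-2)/8}}$ different planes.*

**PROOF.** *Parameters.* For $k\le2$ take $q=0$. For $3\le k\le9$ take $q=b=2$. For $k\ge10$ take $b=\lfloor(k-1)/4\rfloor$ and $q=2b+1$. Use the clock with $r=k-q$, $n=r+1$ and $m=n+t$. Then $k/2\le n\le2k$, and $b\ge k^{1/4}$ when $k\ge3$.

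For $k\ge3$, take the growth sequence $H_1,\dots,H_{t+2}$ on $Y$ from Proposition 8. Let $h_s=0$ for $s\le n-2$, and let $h_{n-2+j}$ be a small positive multiple of $H_j$, chosen below. Positive multiples do not affect corners or exposure. For $k\le2$, let $Y$ be a point and every $h_s=0$.

Identify $X$ with $Z\times Y$ by an increasing affine map in each coordinate, and put
$$F_j(z,y)=\max_{s\le j}\,[C_s(z)+h_s(y)].$$

*The MDP.* Define
$$\kappa=\frac\delta{144k^6},\qquad x^\circ=(1/n,\dots,1/n),\qquad\Lambda(x)=\frac{x^\circ\cdot x}k.$$
The point $x^\circ$ has $z=0$. Say that a state *computes* $\phi$ if the envelope of the planes of policies started there is $\Lambda+\phi$ on all of $\mathbb R^k$.

Call an affine function $v+g\cdot x$ *flat* if $\|g\|_\infty\le12\kappa k^2$. A flat function is computed by a *leaf*, which pays local reward $v$, makes $k$ coin flips and stops. Flip $j$ triggers event $j$ with probability $1/n+kg_j$, which lies in $[0,1]$. A choice among states computes the maximum of their functions, and a random transition computes their weighted average.

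Given a circuit $\phi_1,\phi_2,\dots$ and a small $\mu>0$, we make state $i$ compute $\mu2^{-i}\phi_i$:

- An affine entry becomes a leaf.
- For $\phi_i=\phi_j+\phi_{j'}$, one action leads to states $j$ and $j'$ with probabilities $2^{j-i}$ and $2^{j'-i}$.
- For $\phi_i=\max(\phi_j,\phi_{j'})$, those two transitions belong to separate actions.

Any remaining probability goes to a leaf computing 0. In this way we obtain a state computing $2\kappa h_s$. We take the multiple that defines $h_s$ so small that all its leaves are flat and $|h_s|\le\delta$ on $Y$.

The function $2\kappa C_s$ is flat, because the sides of $Z$ have length $3rn\le6k^2$. The initial state has $m$ actions. Action $s$ leads with equal probability to a leaf for $2\kappa C_s$ and to the state for $2\kappa h_s$. Thus
$$f=\Lambda+\kappa F_m\quad\text{on }\mathbb R^k.$$
The MDP is acyclic, and its events are proper because each history passes through exactly one leaf. Its description length is polynomial in $k$, $t$ and the length of the circuits and box, so it is $(2k)^{O(t)}$.

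*The run.* We show that
$$L_i=\Lambda+\kappa F_{r+i}\qquad(1\le i\le t). \tag{6}$$
Two observations deal with ties.

1. If all terms of $F_m$ with index above $j$ are strictly suboptimal at a query point, the returned plane lies below $\Lambda+\kappa F_j$ near that point and touches it there. By convexity it lies below it everywhere.
2. If $f$ is affine on a neighborhood of the query point in $\mathbb R^k$, the returned plane is that affine function.

At every vertex of $Z\times Y$, terms with $s>n$ are strictly suboptimal, by Proposition 6(b) with $j=n$ and $\eta_s=h_s(y)$. The vertices of $Y$ expose $h_1,\dots,h_n$. So Proposition 6(c) and observation 2 show that iteration 1 finds every piece of the first $n$ terms. This proves (6) for $i=1$.

Suppose that (6) holds for some $i<t$, and put $j=r+i$. The next iteration solves at the corners of $F_j$. If $(z,y)$ is such a corner, then $z$ is a corner of $F_j(\cdot,y)$. By Proposition 6(a) and (b), terms with $s>j+1$ are strictly suboptimal there. Observation 1 gives $L_{i+1}\le\Lambda+\kappa F_{j+1}$.

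For the reverse inequality, let $y$ be a corner of $h_{j-1}+h_j$. Let $z^*$ be the point of Proposition 6(a) for $\eta_s=h_s(y)$. Suppose $F_j$ is affine on a segment in the box with midpoint $(z^*,y)$. Its last $n$ terms attain it at the midpoint, so they equal it throughout. In particular, $h_{j-1}$ and $h_j$ are affine along the segment, which forces the $Y$-coordinate to be constant. Uniqueness of $z^*$ then forces the $Z$-coordinate to be constant. Hence $(z^*,y)$ is a corner of $F_j$.

At this corner, term $j+1$ is strictly largest. These points $y$ expose $h_{j+1}$, so by observation 2 every piece of term $j+1$ is found. This proves (6).

In particular, for $k\ge3$, iteration $t$ returns a different plane for each piece of $h_{r+t}$, which is a multiple of $H_{t+1}$. Proposition 8 and $b\ge k^{1/4}$ give (b).

*The loss.* Write the plane of a policy as $\Lambda+\phi_\pi$. The function $\phi_\pi$ is an average of leaf functions, so it is flat. If $g_\pi$ is its slope, then $P(\pi)=x^\circ+kg_\pi$. With both agents given this MDP,
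$$GV(\pi,\pi')=\Lambda(x^\circ)+\phi_\pi(x^\circ)+\phi_{\pi'}(x^\circ)+k\,g_\pi\cdot g_{\pi'}.$$
The last term has absolute value at most $144\kappa^2k^6=\kappa\delta$.

By (6), every policy $\pi$ found in the first $t$ iterations has
$$\phi_\pi(x^\circ)\le\kappa F_{m-1}(x^\circ)\le\kappa(-\alpha^{m-1}+\delta).$$
A policy $\pi^*$ that is optimal at $x^\circ$ has $\phi_{\pi^*}(x^\circ)\ge\kappa(-\alpha^m-\delta)$. Since $\alpha^{m-1}-\alpha^m=60\delta$, replacing $\pi$ by $\pi^*$ improves any pair $(\pi,\pi')$ by at least
$$56\kappa\delta>\frac{\alpha^{2m}}{300n^2k^6}\ge\frac{e^{-12}\,e^{-24t/k}}{1200k^8}>10^{-9}k^{-8}e^{-24t/k}.$$
This proves (a). □

It is observed in [1] that one may run the algorithm on whichever agent is easier. That freedom does not help here, since the agents are identical.

### 4.4 Combining the Bounds

**THEOREM 3.** *There is an absolute constant $C$ such that the following hold for all $k\ge1$ and $0<\varepsilon\le(2k)^{-C}$, with absolute implied constants.*

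1. *$T_k(\varepsilon)=\Theta(k\log(1/\varepsilon))$.*
2. *If $k\le2$, then $W_k(\varepsilon)=O(\varepsilon^{-24})$.*
3. *If $k\ge3$, then $W_k(\varepsilon)=\exp\big((1/\varepsilon)^{\Theta(k\log k)}\big)$.*

*For fixed $k$, the lower bounds hold on instances of size polynomial in $1/\varepsilon$.*

**PROOF.** Theorem 1 gives $T_k(\varepsilon)\le1+\lceil(5k+5)\log_2(2/\varepsilon)\rceil$. Proposition 3 then gives both upper bounds on $W_k$, using $15\log_23<24$.

For the lower bounds, apply Theorem 2 with $t=\lfloor(k/48)\ln(1/\varepsilon)\rfloor$. If $C$ is large enough, then $t\ge4$, and the loss through iteration $t$ exceeds $10^{-9}k^{-8}\sqrt\varepsilon\ge\varepsilon$. So $T_k(\varepsilon)>t$. For $k\ge3$,
$$\log_2W_k(\varepsilon)\ge k^{(t-2)/8}=(1/\varepsilon)^{\Omega(k\log k)}.$$
The instance has size $(2k)^{O(t)}$, which is polynomial in $1/\varepsilon$ for fixed $k$. □

## 5. CONCLUSION

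The coverage set algorithm converges geometrically, and its worst-case number of iterations at small error is $\Theta(k\log(1/\varepsilon))$. Its worst-case number of solves is polynomial in $1/\varepsilon$ exactly when there are at most two joint rewards. Beyond that, an envelope can have far more corners than planes, each corner can yield a new plane, and the effect compounds.

Caching and faster intersection routines, the improvements discussed in [1], cannot prevent this, because the solves counted in Theorem 2 all return different planes. The algorithm must leave some corners unqueried or discard some of what it finds. Proposition 5 shows that discarding small improvements is enough.

We have not optimized the constants, and the true exponent for $k=2$ is open. So is the number of iterations when $\varepsilon$ is fixed and $k$ is large, where Proposition 2 gives $O(1/\varepsilon^2)$. Our hard MDPs are also built for the purpose, and we do not know whether the same growth can occur in the rover problems of [1].
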